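\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\lay}{{(\ell)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[assumption]{Remark}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}

\begin{document}

\title{Digital feature extractors are uniformly informative precisely over groups without ICC quotients}
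\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep feature extractor can be truncated after a few layers only if the energy it passes on decays quickly. Getter proved exponential decay on finite domains, at a rate that deteriorates with their size, and for band-limited scattering over locally compact abelian (LCA) groups. In the same framework, we prove exponential decay at a rate independent of the signal domain. The outputs may be averages along any discrete group without a quotient with infinite conjugacy classes (ICC) or, under a bandwidth condition, along any nilpotent-by-compact group. For countable groups the result is exact: over every group with an ICC quotient, some Parseval scattering network with a normalized low-pass filter maps a nonzero signal to zero. Over LCA groups, we improve the explicit rate and remove the need for a frequency gap and for bounded frequency supports.
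\end{abstract}

\section{Introduction}

Each layer of a deep feature extractor releases part of the incoming energy as features and hands the rest to the next layer. Only finitely many layers can be computed, so the energy $W_N(f)$ of an input $f$ that reaches depth $N$ bounds what an implementation discards. One would like \emph{global exponential decay}, that is, $W_N(f)\le\alpha^{N-1}\norm{f}^2$ with a single $\alpha<1$ for all inputs. One would also like $\alpha$ to stay away from $1$ as the signal domain grows. This paper asks which symmetries of the domain guarantee both properties for every low-pass output filter.

\subsection{Prior work}

Energy decay for scattering convolutional neural networks (CNNs) over $\R^d$ was studied in \cite{mallat,czaja,wgb,fuhr}, and over finite graphs in \cite{zou}. Getter \cite{getter25} unified these models and proved a generic bound in terms of the point spectrum of the output operators \cite[Theorem II.4]{getter25}. It gives $\alpha=1-1/n$ on a group with $n$ elements, and no decay when the point spectrum is empty. He also proved global exponential decay over LCA groups for high-pass filters that vanish near the trivial character and have uniformly bounded frequency supports \cite[Theorem III.4]{getter25}. The support condition is automatic for discrete abelian groups.

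Since then, finite nonabelian groups have been treated in \cite{arias}. Moreover, Getter showed that $W_N(f)\to0$ for every Parseval filter bank over an LCA group whose low-pass filter has nonzero integral \cite[Theorem 1.4, Remark 2.2]{getter26}, with polynomial rates for Sobolev inputs on $\R^d$. We know of no corresponding result for noncompact nonabelian groups.

\subsection{Our contributions}

Theorem \ref{thm:main} gives global exponential decay for general feature extractors whose outputs are averages along a group action. It needs no eigenfunctions, finiteness or commutativity, and its rate does not depend on the measure spaces. Theorem \ref{thm:icc} shows that, among countable groups, its hypothesis is also necessary. Outside that class even the conclusion of \cite{getter26} fails, since a nonzero signal can have only zero features. For finitely generated groups, the dividing line is virtual nilpotence.

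We also give explicit rates. Proposition \ref{prop:explicit} contains \cite[Theorem II.4]{getter25} and yields size-independent rates on graphs. Theorem \ref{thm:lca} contains \cite[Theorems III.2 and III.4]{getter25}, and improves both the hypotheses and the constant of the latter.

The countable groups without ICC quotients are known to be exactly the Choquet--Deny groups \cite{jaworski,fhtv}, and exactly those with a Hermitian $\ell^1$-algebra \cite{omland}. We use neither characterization, but we borrow two ideas from this circle: ascending through finite conjugacy classes, as in \cite{jaworski}, and the super-switching elements of \cite{fhtv}. The use of nonnegative autocorrelations to study energy decay comes from \cite[Lemma 2.1]{getter26}.

\section{Uniform information retention in general feature extractors}

\subsection{The model}

We work in the framework of \cite[Section II]{getter25}. For $\ell\ge0$, let $\Hc^\lay=L^2(\Mc^\lay)$ for a measure space $\Mc^\lay$, and let $A^\lay$ be a bounded linear operator on $\Hc^\lay$. For $\ell\ge1$, let $\Lc^\lay$ be a countable family of bounded linear maps $\Hc^{(\ell-1)}\to\Hc^\lay$, and let $\sigma^\lay:\Hc^\lay\to\Hc^\lay$ be $1$-Lipschitz with $\sigma^\lay(0)=0$. A path $p=(L_1,\dots,L_\ell)$ in $\Pc^\lay:=\Lc^{(1)}\times\dots\times\Lc^\lay$ acts on $f\in\Hc^{(0)}$ by
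\[
U[p]f:=\sigma^\lay L_\ell\cdots\sigma^{(1)}L_1f,\qquad S[p]f:=A^\lay U[p]f,
\]
with $U[p]f=f$ for the empty path. The feature extractor $S$ sends $f$ to the family of all $S[p]f$. We write $\Rc^\lay$ for the union of the ranges of the maps $U[p]$, $p\in\Pc^\lay$, and put
\begin{align*}
W_N(f)&:=\sum_{p\in\Pc^{(N)}}\norm{U[p]f}^2,\\
E(f)&:=\norm f^2-\norm{A^{(0)}f}^2.
\end{align*}

\subsection{Energy balance}

As in \cite{getter25}, an upper frame bound is in force throughout.

\begin{assumption}\label{ass:frame}
If $\ell\ge1$ and $h\in\Hc^{(\ell-1)}$, then
\[
\norm{A^{(\ell-1)}h}^2+\sum_{L\in\Lc^\lay}\norm{Lh}^2\le\norm h^2.
\]
\end{assumption}

Taking $h=U[p]f$ and summing over $p$ gives
\begin{equation}\label{eq:balance}
W_{\ell+1}(f)\le W_\ell(f)-\sum_{p\in\Pc^\lay}\norm{S[p]f}^2.
\end{equation}
Hence, if $c_\ell\in[0,1]$ and $\norm{A^\lay g}^2\ge c_\ell\norm g^2$ on $\Rc^\lay$, then
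\begin{equation}\label{eq:product}
W_N(f)\le E(f)\prod_{\ell=1}^{N-1}(1-c_\ell).
\end{equation}
This reduction is taken from \cite{getter25}. The problem is to find $c_\ell>0$.

\subsection{A domain-independent rate for energy decay}

Let $G$ be a locally compact group with identity $e$ and a fixed Haar measure, which is counting measure when $G$ is discrete. We call $L^2(\Mc)$ a \emph{$G$-space} if it carries a strongly continuous right action $g\mapsto g\cdot t$ of $G$ by unitary operators that preserve nonnegativity. The standard example is $(g\cdot t)(x)=g(xt^{-1})$ for a measure-preserving action on $\Mc$. For $a\in L^1(G)$, put
\[
g*a:=\int_G a(t)\,(g\cdot t)\dd t.
\]
When $\Mc=G$ is unimodular, this is the usual convolution.

A discrete group is \emph{ICC} if it is nontrivial and every conjugacy class other than $\{e\}$ is infinite. A finitely generated group has no ICC quotient if and only if it is virtually nilpotent \cite{duguid,mclain}. We call $G$ \emph{nilpotent-by-compact} if it has a closed nilpotent normal subgroup with compact quotient. Such groups are unimodular. They include all LCA groups, all compact groups, and the Heisenberg and Euclidean motion groups.

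\begin{theorem}\label{thm:main}
Let $G$ be nilpotent-by-compact, or discrete without ICC quotients. Let $\chi,\zeta\in L^1(G)$ with $\int\chi\ne0$ and $\zeta\ge0$. There is $\kappa=\kappa(\chi,\zeta)\in(0,1]$ such that, in every $G$-space,
\begin{equation}\label{eq:cone}
0\le g\le g*\zeta\quad\Longrightarrow\quad\norm{g*\chi}^2\ge\kappa\norm g^2.
\end{equation}
Consequently, suppose that for each $\ell\ge1$ the space $\Hc^\lay$ is a $G$-space, $A^\lay g=g*\chi$, and $0\le g\le g*\zeta$ for all $g\in\Rc^\lay$. Then, for all $f\in\Hc^{(0)}$ and $N\in\N$,
\begin{equation}\label{eq:decay}
W_N(f)\le E(f)\,(1-\kappa)^{N-1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
For discrete $G$ one takes $\zeta=\delta_e$. The condition on $\Rc^\lay$ then holds whenever $\sigma^\lay$ has nonnegative outputs. The operators in $\Lc^\lay$ may be learned and need not respect the action, and the spaces may change from layer to layer.

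For nondiscrete $G$, the condition $g\le g*\zeta$ is a bandwidth restriction, see Corollary \ref{cor:band}. It cannot be omitted, as decay over $\R^d$ can be arbitrarily slow \cite{fuhr}.
\end{remark}

The constant $\kappa$ comes from a compactness argument. With more information on the output operator, elementary estimates give explicit values.

\begin{proposition}\label{prop:explicit}
(a) Let $A,T$ be bounded operators on $L^2(\Mc)$ with $0\le T\le\id$ and $A^*A\ge\lambda\one_{(\rho,1]}(T)$ as quadratic forms, where $\lambda\ge0$ and $0\le\rho<1$. For all $g$ and $k\in\N$,
\begin{equation}\label{eq:spectral}
\norm{Ag}^2\ge\lambda\big(\ip{T^kg,g}-\rho^k\norm g^2\big).
\end{equation}
Suppose also that $\Mc$ is countable with finite positive point masses and that $T$ preserves nonnegativity. Then, for $g\ge0$,
\[
\norm{Ag}^2\ge\lambda(p_k-\rho^k)\norm g^2,\qquad p_k:=\inf_x\,(T^k\one_{\{x\}})(x).
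\]

(b) Let $G$ be discrete, and let $\chi$ be supported in a finite symmetric set $F$, with $\sum\chi=1$. On the subgroup generated by $F$, with word length $|\cdot|$, put $w(x):=(1+1/(2\norm\chi_1))^{-|x|}$. If $w$ is summable, then every $g\ge0$ in every $G$-space satisfies
\[
\norm{g*\chi}^2\ge\frac{\norm w_2^2}{4\norm w_1^2}\,\norm g^2.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:explicit}.
\end{proof}

\begin{remark}
Let $\eta$ be a unit eigenvector of $A^*A$ with eigenvalue $\lambda$. If $T$ is the projection onto $\eta$ and $\rho=0$, the right side of \eqref{eq:spectral} is $\lambda|\ip{g,\eta}|^2$. Optimizing over these choices in \eqref{eq:product} gives \cite[Theorem II.4]{getter25}.

Other choices remove the dependence on size. Consider a finite or infinite graph with combinatorial Laplacian $\Delta$, degrees at most $D$, and at most $v(k)$ vertices in each ball of radius $k$. Let $A^\lay=\phi(\Delta)$, where $|\phi|^2\ge\lambda>0$ on $[0,\varepsilon]$ and $0<\varepsilon\le2D$. For $T=\id-\Delta/(2D)$, Cauchy--Schwarz gives $p_{2k}\ge1/v(k)$. If the nonlinearities have nonnegative outputs, \eqref{eq:product} therefore holds with
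\[
c_\ell=\lambda\sup_{k}\Big(\frac1{v(k)}-\Big(1-\frac{\varepsilon}{2D}\Big)^{2k}\Big).
\]
This is positive when $v$ grows subexponentially, whatever the number $n$ of vertices. The constants in \cite{getter25} and \cite{zou} are $1/n$ and $2/n$.
\end{remark}

\section{Information retention in scattering CNNs over groups}

\subsection{Group scattering}

Let $G$ be unimodular. A countable family of filters $\Psi\cup\{\chi\}\subseteq L^1(G)\cap L^2(G)$ defines a scattering CNN: each $\Hc^\lay$ is $L^2(G)$, the forward maps are $h\mapsto h*\psi$ for $\psi\in\Psi$, the output is $h\mapsto h*\chi$, and the nonlinearity is the modulus. We call the family \emph{Parseval} if Assumption \ref{ass:frame} holds with equality. Then \eqref{eq:balance} is an equality too, so that
\begin{equation}\label{eq:norm}
\norm{Sf}^2=\norm f^2-\lim_{N\to\infty}W_N(f).
\end{equation}

We call $\Psi$ \emph{uniformly band-limited} if there is $\zeta\in L^1(G)$ such that each $\psi\in\Psi$ satisfies $\psi*\zeta_\psi=\psi$ for some $\zeta_\psi$ with $|\zeta_\psi|\le\zeta$. In that case $|h*\psi|\le|h*\psi|*\zeta$ for every $h$, and Theorem \ref{thm:main} yields the following.

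\begin{corollary}\label{cor:band}
Let $G$ be as in Theorem \ref{thm:main}. If $\int\chi\ne0$ and $\Psi$ is uniformly band-limited, then the scattering CNN has global exponential decay.
\end{corollary}

\begin{remark}
Over a discrete group, every $\Psi$ is uniformly band-limited. Over an LCA group, the covering condition of \cite[Theorem III.4]{getter25} implies this property. Indeed, suppose that $\supp\widehat\psi\subseteq\bigcup_{k=1}^n\xi_kK$, with $n$ and the compact set $K$ independent of $\psi$. Choose $\phi\in L^1(G)$ with $\widehat\phi=1$ on $K$. Then we may take
\[
\zeta_\psi=\delta_e-(\delta_e-\xi_1\phi)*\dots*(\delta_e-\xi_n\phi)
\]
and $\zeta=(\delta_e+|\phi|)^{*n}-\delta_e$. The corollary needs only the upper frame bound. We do not claim that uniformly band-limited Parseval families exist over every nilpotent-by-compact group.
\end{remark}

\subsection{The exact range of discrete groups}

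Over a discrete abelian group, no bandwidth assumption is needed for exponential decay. The next theorem identifies all countable groups for which this remains true.

\begin{theorem}\label{thm:icc}
Let $G$ be a countable group, and consider all Parseval scattering CNNs over $G$ with $\sum\chi\ne0$. The following are equivalent.
\begin{enumerate}
\item $G$ has no ICC quotient.
\item Each of them has global exponential decay.
\item Each of them satisfies $\norm{Sf}=\norm f$ for all $f$.
\item Each of them satisfies $Sf\ne0$ for all $f\ne0$.
\end{enumerate}
More precisely, if $G$ has an ICC quotient, there are a real Parseval pair $\chi,\psi\in\ell^1(G)$ with $\sum\chi=1$, $\sum\psi=0$, and a nonzero $f\in\ell^2(G)$ such that
\begin{equation}\label{eq:blind}
f\ge0,\qquad f*\chi=0,\qquad f*\psi=f.
\end{equation}
Thus $Sf=0$, and $W_N(f)=\norm f^2$ for every $N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:icc}.
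\end{proof}

\begin{remark}
The four properties hold for $\Z^d$, the crystallographic groups and the discrete Heisenberg groups. They fail for nonabelian free groups, the lamplighter group, all groups of intermediate growth, and the group of finitely supported permutations of $\N$. So neither amenability nor local finiteness suffices. In the last two cases, Proposition \ref{prop:explicit}(b) shows that the filter $\chi$ in \eqref{eq:blind} must have infinite support.
\end{remark}

The same alternative governs finite implementations. Let $H_1\supseteq H_2\supseteq\cdots$ be normal subgroups of finite index in a countable group $G$, with trivial intersection. Periodizing a finite Parseval family over $G$ gives a Parseval family over $G/H_m$. We denote the resulting energies by $W_N^{(m)}$.

\begin{corollary}\label{cor:finite}
If $G$ has no ICC quotient and $\sum\chi\ne0$, then all $W_N^{(m)}$ satisfy \eqref{eq:decay} with one constant $\kappa>0$. If $G$ has an ICC quotient, the pair from Theorem \ref{thm:icc} satisfies
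\[
\lim_{m\to\infty}\,\sup_{\norm h=1}W_N^{(m)}(h)=1\quad\text{for every }N.
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

\subsection{An explicit rate over LCA groups}

Let $G$ be an LCA group, and let $\mu$ be the Plancherel measure on its dual $\widehat G$. Here it is enough that a fixed fraction of the filter energy lies in sets of bounded size.

\begin{theorem}\label{thm:lca}
Let $V\subseteq\widehat G$ be open with $0<\mu(V)<\infty$, and let $\lambda:=\inf_{VV^{-1}}|\widehat\chi|^2$. Suppose that nonempty Borel sets $K_\psi\subseteq\widehat G$ and a number $\beta\in[0,1]$ satisfy
\begin{gather}
\sum_{\psi\in\Psi}\one_{K_\psi}|\widehat\psi|^2\ge\beta\sum_{\psi\in\Psi}|\widehat\psi|^2\quad\text{a.e.},\label{eq:fraction}\\
\Lambda:=\sup_{\psi\in\Psi}\frac{\mu(VK_\psi)}{\mu(V)}<\infty.\nonumber
\end{gather}
Then, for all $f\in L^2(G)$ and $N\in\N$,
\[
W_N(f)\le E(f)\,\big(1-\lambda\beta^2/\Lambda\big)^{N-1}.
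\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lca}.
\end{proof}

\begin{remark}
Take $K_\psi=\supp\widehat\psi$ and $\beta=1$. For compact $G$, the choice $V=\{1\}$ gives \cite[Theorem III.2]{getter25}.

In \cite[Theorem III.4]{getter25}, $\Gamma$ is a symmetric open neighborhood of $1$ with $|\widehat\chi|=1$ on $\Gamma^8$, and each support is covered by $n$ translates of $\Gamma^2$. With $V=\Gamma^2$ we obtain
\[
\frac{\lambda\beta^2}{\Lambda}\ge\frac{\mu(\Gamma^2)}{n\,\mu(\Gamma^4)}\ge\frac{\mu(\Gamma^2)^2}{n\,\mu(\Gamma^4)^2},
\]
and the last expression is the constant of that theorem.

The gain can be exponential in the dimension. On $\R^d$, let $\{|\widehat\chi|=1\}$ be the ball of radius $r$ about $0$. Let the supports lie in balls of radius $R\ge r$, one of which is filled. By the Brunn--Minkowski inequality, the constant of \cite{getter25} is at most $(r/(16R))^d$ for every $\Gamma$. Taking $V$ to be the open ball of radius $r/2$ gives $(r/(2R+r))^d$, which is larger by a factor of more than $5^d$.
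\end{remark}

\begin{remark}
Theorem \ref{thm:lca} also covers filters whose Fourier transforms vanish nowhere. For example, let $|\widehat{\psi_j}|^2=\phi(\cdot-j)$ for $j\in\Z^d$, where $\phi>0$, and let $\chi=\psi_0$. Then \eqref{eq:fraction} holds with $K_{\psi_j}=j+[-2,2]^d$ and $\beta=\min_{[-2,2]^d}\phi$.

As a universal bound, the constant $\lambda\beta^2/\Lambda$ is optimal within a factor of $4$. On an abelian group of order $n\ge3$, let $\chi$ compute the mean and let $\psi$ subtract it. For $V=\{1\}$ we have $\lambda=\beta=1$ and $\Lambda=n-1$. The identity $|\delta_e-\frac1n|=\frac1n+(1-\frac2n)\delta_e$ shows that $W_N(\delta_e)=E(\delta_e)(1-2/n)^{2(N-1)}$, and $(1-2/n)^2>1-4/\Lambda$.
\end{remark}

We leave open which nondiscrete locally compact groups satisfy \eqref{eq:cone}.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:product}, only \eqref{eq:cone} needs proof. If it failed, some nonzero nonnegative positive definite function would annihilate $\chi$. We average this function until it is constant, which contradicts $\int\chi\ne0$.

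We use the following standard facts \cite[Section 3.3]{folland}. Let $R$ be a real continuous positive definite function. For a finite complex Radon measure $a$, put $R(a):=\int R\dd a$ and $a^*(B):=\overline{a(B^{-1})}$. The form $(a,b)\mapsto R(a*b^*)$ is positive semidefinite, and its seminorm satisfies $\norm{a*b}_R\le\norm a_R\norm b_1$. By Cauchy--Schwarz, $|R|\le R(e)$ and
\begin{equation}\label{eq:krein}
|R(ys)-R(s)|^2\le2R(e)\big(R(e)-R(y)\big).
\end{equation}
The function $R$ is left and right uniformly continuous. Finally, the continuous positive definite functions with $R(e)\le1$ form a weak$^*$ compact subset of $L^1(G)^*$.

\emph{Step 1: central measures.} Let $Q$ be a nontrivial quotient of $G$ by a closed normal subgroup. We construct a symmetric, conjugation-invariant probability measure $z$ on $Q$, not a point mass, such that
\begin{equation}\label{eq:growth}
\supp z^{*k}\subseteq DF_k\qquad(k\ge1).
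\end{equation}
Here $D$ is a fixed compact set, and the $F_k$ are finite sets whose cardinalities grow at most polynomially.

Suppose first that $G$ is discrete without ICC quotients. Then $Q$ contains a finite symmetric conjugation-invariant set $C=\{c_1,\dots,c_r\}\ni e$ with $r\ge2$. Let $z$ be uniform on $C$. As in Dietzmann's lemma, we rearrange words using $c_jc_i=c_i(c_i^{-1}c_jc_i)$. This shows that the lexicographically least word of length $k$ representing an element of $C^k$ has nondecreasing indices. Hence $\#C^k\le(k+1)^r$, and \eqref{eq:growth} holds with $D=\{e\}$.

Suppose next that $G$ is nilpotent-by-compact. Taking the closure of an image, we find a closed nilpotent normal subgroup $B$ of $Q$ with $Q/B$ compact. If $B$ is trivial, let $z$ be normalized Haar measure and $D=Q$. Otherwise the center $Z$ of $B$ contains some $x\ne e$, and $Q$ acts on $Z$ by conjugation through $Q/B$. Let $z$ be the average of $(\delta_e+\delta_x+\delta_{x^{-1}})/3$ under this compact group. Choose a compact identity neighborhood $D$ in $Z$ containing $\supp z$, and a finite $F\subseteq Z$ with $D^2\subseteq DF$. Then $D^k\subseteq DF^{k-1}$, and $\#F^{k-1}\le k^{\#F}$ because $Z$ is abelian. This proves \eqref{eq:growth}.

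It follows that, for each open identity neighborhood $O\subseteq Q$,
\begin{equation}\label{eq:return}
z^{*2k}(O)\ge1/M_k,
\end{equation}
where $M_k$ grows at most polynomially. To see this, choose an open $V\ni e$ with $VV^{-1}\subseteq O$. By \eqref{eq:growth}, we can partition $\supp z^{*k}$ into polynomially many, say $M_k$, Borel sets, each contained in a right translate of $V$. Two independent samples $X,Y$ from $z^{*k}$ lie in the same set with probability at least $1/M_k$, and then $XY^{-1}\in O$. The law of $XY^{-1}$ is $z^{*2k}$.

\emph{Step 2: compactness.} Let $\Kc$ consist of the continuous positive definite functions $R$ on $G$ with $R(\zeta)=1$ and
\begin{equation}\label{eq:dom}
0\le R(s)\le R(\zeta*\delta_s)\qquad(s\in G).
\end{equation}
Each of them has $R(e)\le1$. Condition \eqref{eq:dom} is equivalent to $0\le R(a)\le R(\zeta*a)$ for all nonnegative $a\in L^1(G)$. Hence $\Kc$ is weak$^*$ compact.

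Let $g\ne0$ belong to a $G$-space and satisfy $0\le g\le g*\zeta$. The function $R_g(s):=\ip{g\cdot s,g}$ is continuous and positive definite, and it satisfies \eqref{eq:dom}. Also $R_g(\zeta)=\ip{g*\zeta,g}\ge\norm g^2$. Thus $R_g/R_g(\zeta)\in\Kc$, and
\[
\norm{g*\chi}^2=R_g(\chi*\chi^*)\ge\norm g^2\min_{R\in\Kc}R(\chi*\chi^*).
\]
It remains to show that $\Zc:=\{R\in\Kc:\norm\chi_R=0\}$ is empty.

\emph{Step 3: maximal invariance.} Assume that $\Zc\ne\emptyset$. For a closed normal subgroup $H$, let $\Zc_H$ be the set of $R\in\Zc$ with $R(ys)=R(s)$ for all $y\in H$, $s\in G$. This set is compact. If $\Zc_H\ne\emptyset$ for all $H$ in a chain, these sets have a common element. By continuity, that element is invariant under the closure of the union of the chain. Zorn's lemma therefore provides a maximal $H$ with $\Zc_H\ne\emptyset$. Fix $R\in\Zc_H$.

If $H=G$, then $R$ is a positive constant, and $\norm\chi_R^2=R(e)|\int\chi|^2>0$. So $Q:=G/H$ is nontrivial. We regard $H$-invariant functions as functions on $Q$, and write $\bar a$ for the image in $Q$ of a measure or element $a$. The measure $z$ from Step 1 commutes with every finite measure on $Q$, and $z^*=z$. Define the continuous $H$-invariant functions
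\[
R_k(s):=R(z^{*2k}*\delta_{\bar s}),\qquad m_k:=R_k(e).
\]
For every finite measure $a$ on $G$,
\[
R_k(a*a^*)=\norm{\bar a*z^{*k}}_R^2\in\big[0,\norm a_R^2\big].
\]
Thus $R_k$ is positive definite and $\norm\chi_{R_k}=0$. Integrating \eqref{eq:dom} gives
\[
0\le R_k(s)\le R(\bar\zeta*z^{*2k}*\delta_{\bar s})=R_k(\zeta*\delta_s).
\]
Since $R\ge0$, estimate \eqref{eq:return} with $O=\{R>R(e)/2\}$ yields
\begin{equation}\label{eq:mk}
R_k(\zeta)\ge m_k\ge R(e)/(2M_k)>0.
\end{equation}
Therefore $P_k:=R_k/R_k(\zeta)$ belongs to $\Zc_H$. Moreover,
\begin{align*}
0&\le\int_Q\big(P_k(e)-P_k(y)\big)\dd z^{*2}(y)\\
&=\frac{m_k-m_{k+1}}{R_k(\zeta)}\le1-\frac{m_{k+1}}{m_k}.
\end{align*}
By \eqref{eq:mk}, $m_k$ does not decay exponentially, so the last expression tends to zero along a subsequence. The integrands are nonnegative. Along a further subsequence they tend to zero for $z^{*2}$-almost every $y$. For such $y$, \eqref{eq:krein} gives $\norm{P_k(y\,\cdot)-P_k}_\infty\to0$.

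Let $P\in\Zc_H$ be a weak$^*$ cluster point of this subsequence. The closed subgroup $\{y\in Q:P(y\,\cdot)=P\}$ has full $z^{*2}$-measure, so it contains $\supp z^{*2}$. This support is conjugation-invariant, and it differs from $\{e\}$ because $z$ is not a point mass. Hence $P$ is invariant under a closed normal subgroup of $G$ strictly larger than $H$. This contradicts maximality.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:explicit}}\label{app:explicit}

(a) On $[0,1]$ we have $\one_{(\rho,1]}(t)\ge t^k-\rho^k$, so the spectral theorem gives \eqref{eq:spectral}. Under the additional hypotheses, $g\ge g(x)\one_{\{x\}}$ implies $(T^kg)(x)\ge p_kg(x)$ for each $x$. Hence $\ip{T^kg,g}\ge p_k\norm g^2$.

(b) Slowly varying summable weights are a classical tool on groups of subexponential growth; compare \cite{monod}. Extend $w$ by zero to $G$. For $s\in F$ we have $|w(s^{-1}x)-w(x)|\le w(x)/(2\norm\chi_1)$. Since $\sum\chi=1$, it follows that $\operatorname{Re}(\chi*w)\ge w/2$. For $g\ge0$ we conclude that
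\[
\norm w_1\norm{g*\chi}\ge\norm{g*\chi*w}\ge\tfrac12\norm{g*w}\ge\tfrac12\norm w_2\norm g.
\]
The last step discards the nonnegative cross terms in $\norm{g*w}^2$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:icc}}\label{app:icc}

Theorem \ref{thm:main} with $\zeta=\delta_e$ gives 1)$\Rightarrow$2), identity \eqref{eq:norm} gives 2)$\Rightarrow$3), and 3)$\Rightarrow$4) is clear. It remains to establish \eqref{eq:blind} when $G$ has an ICC quotient $Q$. We start from a signed zero divisor and remove its negative part by an iteration.

In this proof, juxtaposition denotes convolution, and a group element $t$ also stands for $\delta_t$. Summation over the fibers of $G\to Q$ defines an algebra homomorphism $\ell^1(G)\to\ell^1(Q)$, $u\mapsto\bar u$. For $u\ge0$, the $\ell^2$-norms satisfy $\norm u\le\norm{\bar u}$.

\emph{Step 1: switching elements.} For each finite $F\subseteq Q$ there is $t\in Q\setminus F$ such that
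\begin{align}
t^{-1}xt&\notin F\qquad(x\in F\setminus\{e\}),\label{eq:sw1}\\
txt&\notin F\qquad(x\in F).\label{eq:sw2}
\end{align}
This is a variant of \cite[Proposition 2.5]{fhtv}; see also \cite{ek}. We include a proof.

Call a subset of $Q$ \emph{thin} if finitely many cosets of infinite-index subgroups cover it. By Neumann's lemma \cite{neumann}, $Q$ is not thin. Finite sets are thin, and so are translates and finite unions of thin sets. For $x\ne e$, the set $\{t:t^{-1}xt=y\}$ is empty or a coset of the centralizer of $x$, hence thin. Thus the set $B$ of elements that lie in $F$ or violate \eqref{eq:sw1} is thin.

Fix distinct $b_0,\dots,b_M\in Q$, where $M=(\#F)^2$. By avoiding a thin set, choose $s$ such that $sb_i\notin B$ for all $i$, and
\[
s^{-1}(x^{-1}b_j^{-1}b_ix)s\ne b_jb_i^{-1}\qquad(x\in F,\ i\ne j).
\]
The displayed condition says exactly that $sb_ixsb_i\ne sb_jxsb_j$. So for each $(x,y)\in F\times F$, at most one $t=sb_i$ solves $txt=y$. At least one of the $M+1$ elements $sb_i$ therefore satisfies \eqref{eq:sw2}.

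Exhausting $Q$ by finite sets gives a sequence $(t_j)$. For nonnegative $u_1,u_2,u_3\in\ell^1(Q)$, as $j\to\infty$,
\begin{align}
\norm{u_1t_j^{-1}u_2}&\to\norm{u_1}\norm{u_2},\label{eq:l1}\\
\ip{u_1,u_2t_j^{\pm1}u_3}&\to0,\label{eq:l2}\\
\ip{u_1t_j,u_2t_j^{-1}u_3}&\to0,\label{eq:l3}\\
\ip{u_1,u_2t_j^{-1}u_3t_j}&\to u_3(e)\ip{u_1,u_2}.\label{eq:l4}
\end{align}
Indeed, for point masses, \eqref{eq:l2}, \eqref{eq:l3} and \eqref{eq:l4} follow from $t\notin F$, \eqref{eq:sw2} and \eqref{eq:sw1}, respectively. Also, for fixed $x,y,x',y'$ and large $j$, \eqref{eq:sw1} shows that $xt_j^{-1}y=x't_j^{-1}y'$ only if $(x,y)=(x',y')$. Expanding the inner products and applying dominated convergence proves all four limits.

\emph{Step 2: the initial zero divisor.} Put
\[
\theta:=\tfrac1{100},\qquad d_k:=\tfrac34(0.999)^k,\qquad\eta_k:=\sqrt{\theta d_k}.
\]
We shall construct real $f_k,n_k,a_k\in\ell^1(G)$, for $k\ge0$, with
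\begin{gather}
f_k\ge\delta_e,\qquad n_k\ge0,\qquad(f_k-n_k)a_k=0,\label{eq:i1}\\
\norm{\bar n_k}<d_k,\qquad\bar n_k(e)<\tfrac1{20},\label{eq:i2}
\end{gather}
and $\sum a_0=1$. Since $Q$ is nonabelian, there is $x\in G$ whose image in $Q$ does not square to $e$. For $v:=(\delta_x+\delta_{x^{-1}})/2$, we then have $\norm{\bar v}=2^{-1/2}$ and $\bar v(e)=0$. If $x$ has finite order, take $f_0=\delta_e$, $n_0=v$, and let $a_0$ be the uniform distribution on $\langle x\rangle$.

Otherwise identify $\langle x\rangle$ with $\Z$. Fix a smooth, real, even function $\phi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\varepsilon>0$, define real $r,a_0\in\ell^1(\Z)$ by
\[
\widehat r(\omega)=(1-\cos\omega)\phi(\omega/\varepsilon),\qquad\widehat{a_0}(\omega)=\phi(2\omega/\varepsilon)
\]
for $|\omega|\le\pi$. Then $(\delta_e-v-r)a_0=0$ and $\sum a_0=1$. Both $\widehat r$ and its derivative tend uniformly to zero with $\varepsilon$. By Parseval and Cauchy--Schwarz, we can thus arrange $\norm r_1<1/30$. Split $r=r_+-r_-$ into positive and negative parts, and take $f_0=\delta_e+r_-$ and $n_0=v+r_+$. Since $2^{-1/2}+1/30<3/4$, conditions \eqref{eq:i1} and \eqref{eq:i2} hold for $k=0$.

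\emph{Step 3: reducing the negative part.} Suppose that stage $k$ is complete, and omit the index $k$. Let $t\in G$ be a preimage of $t_j$, with $j$ to be chosen. Put
\[
w:=\delta_e+\frac\theta\eta\,nt^{-1},\qquad b:=\delta_e+\eta t.
\]
As $\eta<1/10$, the element $b$ is invertible in $\ell^1(G)$. Define
\[
f':=wfb-\theta n,\qquad n':=wnb-\theta n,\qquad a':=b^{-1}a.
\]
Then $(f'-n')a'=w(f-n)a=0$. Since $f\ge\delta_e$,
\[
wfb\ge f+\theta\,nt^{-1}ft\ge f+\theta n,
\]
so $f'\ge f$. Furthermore,
\[
n'=(1-\theta)n+\eta\,nt+\frac\theta\eta\,nt^{-1}n+\theta\,nt^{-1}nt\ge0.
\]
Let $X_0,\dots,X_3$ be the images in $\ell^1(Q)$ of these four summands. Write $\nu:=\norm{\bar n}<d$ and $\gamma:=\bar n(e)$. By \eqref{eq:l1}, as $j\to\infty$,
\begin{align*}
\norm{X_0}^2&=(1-\theta)^2\nu^2,&\norm{X_1}^2&=\theta d\nu^2,\\
\norm{X_2}^2&\to\theta\nu^4/d,&\norm{X_3}^2&\to\theta^2\nu^4.
\end{align*}
The products $\ip{X_0,X_1}$, $\ip{X_0,X_2}$ and $\ip{X_1,X_3}$ tend to zero by \eqref{eq:l2}; in the last one, first cancel the common right factor $t_j$. By \eqref{eq:l3}, $\ip{X_1,X_2}\to0$. By \eqref{eq:l4}, $\ip{X_0,X_3}\to\theta(1-\theta)\gamma\nu^2$. Bounding $\ip{X_2,X_3}$ by Cauchy--Schwarz and using $\nu<d\le3/4$, we get
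\begin{align*}
&\limsup_{j\to\infty}\norm{\overline{n'}}^2/d^2\\
&\quad\le(1-\theta)^2+2\theta d+(\theta d)^2+2\theta\gamma+2(\theta d)^{3/2}\\
&\quad\le0.9801+0.015+0.0001+0.001+0.0013\\
&\quad=0.9975<(0.999)^2.
\end{align*}
Next, \eqref{eq:l2} and \eqref{eq:l4} with $u_1=\delta_e$ give
\[
\overline{n'}(e)\to(1-\theta)\gamma+\theta\gamma^2\le\gamma<\tfrac1{20}.
\]
Finally, $0\le f'\le wfb$ and \eqref{eq:l1} imply
\[
\limsup_{j\to\infty}\norm{\overline{f'}}\le(1+\eta)\Big(1+\frac{\theta\nu}\eta\Big)\norm{\bar f}<(1+\eta)^2\norm{\bar f}.
\]
For large $j$, the triple $(f_{k+1},n_{k+1},a_{k+1}):=(f',n',a')$ thus satisfies \eqref{eq:i1} and \eqref{eq:i2}, together with
\begin{equation}\label{eq:i3}
f_{k+1}\ge f_k,\qquad\norm{\bar f_{k+1}}\le(1+\eta_k)^2\norm{\bar f_k}.
\end{equation}

\emph{Step 4: the limit.} We have $\sum_k\eta_k<\infty$. By \eqref{eq:i3}, the $f_k$ increase and are bounded in $\ell^2(G)$, so they converge there to some $f\ge\delta_e$. By \eqref{eq:i2}, $n_k\to0$ in $\ell^2(G)$. The Neumann series for $b^{-1}$ gives $\norm{a_{k+1}-a_k}_1\le2\eta_k\norm{a_k}_1$. Hence $a_k$ converges in $\ell^1(G)$ to a real $a$, and
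\[
\sum a=\prod_{k\ge0}(1+\eta_k)^{-1}>0.
\]
Young's inequality lets us pass to the limit in \eqref{eq:i1}, which gives $fa=0$. Rescale $a$ so that $\sum a=1$.

\emph{Step 5: the filters.} The element $h:=aa^*$ is real and self-adjoint, with $\sum h=1$ and $fh=0$. Using power series in the Banach algebra $\ell^1(G)$, define
\[
\chi:=\sin(\pi h/2),\qquad\psi:=\cos(\pi h/2).
\]
Both are real and self-adjoint, and $\chi\chi^*+\psi\psi^*=\delta_e$. This is the Parseval identity. Summation over $G$ is a continuous algebra homomorphism, so $\sum\chi=1$ and $\sum\psi=0$. From $fh=0$ we obtain $f\chi=0$ and $f\psi=f$, which is \eqref{eq:blind}. As $f\ge0$, every path satisfies $U[p]f=f$ and $S[p]f=0$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:finite}}\label{app:finite}

Periodization $u\mapsto u_m$ is a unital $*$-homomorphism $\ell^1(G)\to\ell^1(G/H_m)$, so it preserves finite Parseval families. Convolution with $\chi_m$ is the operator $g\mapsto g*\chi$ of the $G$-space $\ell^2(G/H_m)$. The first claim thus follows from Theorem \ref{thm:main} with $\zeta=\delta_e$.

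For the second claim, let $f$ satisfy \eqref{eq:blind} with $\norm f=1$, and let $\varepsilon>0$. Choose a finitely supported unit vector $g\ge0$ with $\norm{g-f}<\varepsilon/2$. Then $\norm{g*\psi-g}<\varepsilon$. For every $u\in\ell^1(G)$,
\[
\norm{u_m}^2=\sum_{y\in H_m}(u^**u)(y)\to\norm u^2.
\]
So for large $m$ we have $\norm{\,|g_m*\psi_m|-g_m}<\varepsilon$. We also have $\norm{g_m}=1$ once $\supp g$ injects into $G/H_m$. The map $h\mapsto|h*\psi_m|$ is $1$-Lipschitz, so its $N$-th iterate moves $g_m$ by at most $N\varepsilon$. Therefore $W_N^{(m)}(g_m)^{1/2}\ge1-N\varepsilon$. As $\varepsilon$ was arbitrary, the claim follows.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lca}}\label{app:lca}

For $g\in L^2(G)$, consider the autocorrelation
\[
R_g(x):=\int_Gg(xy)\overline{g(y)}\dd y=\int_{\widehat G}|\widehat g(\xi)|^2\xi(x)\dd\mu(\xi).
\]
We have $|R_g|\le R_{|g|}\le\norm g^2$, and hence $|R_g|^2\le\norm g^2R_{|g|}$. As in \cite[Lemma 2.1]{getter26}, we integrate against a Fej\'er-type kernel. Define $u\in L^2(G)$ by $\widehat u=\one_V$. For $\xi\in\widehat G$, Plancherel's theorem gives
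\[
\lambda\int_G\xi|u|^2=\lambda\,\mu(\xi V\cap V)\le\mu(V)|\widehat\chi(\xi)|^2.
\]
Integrating this against $|\widehat{|g|}(\xi)|^2\dd\mu(\xi)$ yields
\[
\lambda\int_GR_{|g|}|u|^2\le\mu(V)\,\norm{\,|g|*\chi}^2.
\]
On the other hand, the Fourier transform of $R_gu$ is $|\widehat g|^2*\one_V$. Its integral over $VK_\psi$ is at least $\mu(V)\int_{K_\psi}|\widehat g|^2$. By Cauchy--Schwarz,
\[
\norm g^2\!\int_GR_{|g|}|u|^2\ge\norm{R_gu}^2\ge\frac{\mu(V)^2}{\mu(VK_\psi)}\Big(\int_{K_\psi}\!|\widehat g|^2\Big)^2.
\]
Combine these two estimates with $s^2/t\ge2\beta s-\beta^2t$, valid for $t>0$. We obtain
\[
\norm{\,|g|*\chi}^2\ge\frac\lambda\Lambda\Big(2\beta\int_{K_\psi}|\widehat g|^2-\beta^2\norm g^2\Big),
\]
which also holds for $g=0$. Apply this to $g=h*\psi$ and sum over $\psi$. By \eqref{eq:fraction},
\[
\sum_{\psi\in\Psi}\norm{\,|h*\psi|*\chi}^2\ge\frac{\lambda\beta^2}\Lambda\sum_{\psi\in\Psi}\norm{h*\psi}^2.
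\]
Now take $h=U[p]f$ and sum over $p\in\Pc^{(\ell-1)}$. For $\ell\ge1$, this shows that the output energy at depth $\ell$ is at least $(\lambda\beta^2/\Lambda)W_\ell(f)$. The theorem follows from \eqref{eq:balance} and $W_1(f)\le E(f)$.\hfill$\square$

\end{document}
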